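# Dropout Noise Condenses Neurons and Selects Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with dropout are observed to reach flat minima, and their neurons are observed to condense onto a few directions. We prove that the noise of dropout drives both effects. We study binary classification with analytic networks of any depth and dropout at a fixed rate on the last hidden layer, of width $m$. At interpolating minima, the noise covariance is exactly the Hessian with its two natural parts rescaled by constants whose ratio is $1+O(1/m)$. Our main theorem concerns a dense layer with fixed output weights, trained with slowly decaying learning rates at any dropout rate. Almost surely, every bounded run that approaches these minima merges all $m$ weight vectors into one, and converges to the critical set of the correspondingly weighted Hessian trace. For the square loss at rate $1/2$, the flatness conclusion holds for every analytic architecture and for the Hessian trace itself. Finally, for a network with trainable input gains, we prove that dropout converges to the function computed by the flattest minimum. It then learns a sparse Gaussian mixture in dimension $d$ from slightly more than $\log d$ samples, whereas gradient flow on the expected dropout loss stays at chance level with $o(d)$ samples.

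## 1 Introduction

Dropout (Srivastava et al., 2014) multiplies the output of each neuron by a random mask that is redrawn at every step. Averaging over the masks replaces the training loss by a modified loss, and the fluctuations around this average act as gradient noise. Experiments show that the noise accounts for part of the benefit of dropout (Wei et al., 2020).

Two observations have been put forward to explain this benefit. Zhang et al. (2023) derived stochastic modified equations for dropout, valid for $O(1/\varepsilon)$ steps at learning rate $\varepsilon$. They found experimentally that the noise covariance aligns with the Hessian, and hypothesized that this is why dropout reaches flat minima. Zhang and Xu (2022) found that dropout makes the input weights of neurons condense, even from initializations at which gradient descent barely moves them. To our knowledge, neither effect has been proved for the dropout iterates of a deep nonlinear network at a fixed dropout rate.

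In this paper, we prove both for dropout on the last hidden layer.

1. **Alignment (Theorem 1).** At every interpolating minimum of the modified loss, the Hessian splits as $H_\parallel+H_\perp$, and the covariance equals $c_\parallel H_\parallel+c_\perp H_\perp$. The two constants do not depend on the inputs or on the layers below.
2. **Condensation and flatness (Theorems 2–4).** At every dropout rate, the noise contracts the weight vectors of the layer to a single vector. The iterates converge to the critical set of $c_\parallel\operatorname{Tr}H_\parallel+c_\perp\operatorname{Tr}H_\perp$.
3. **Generalization (Theorem 5).** In a nonconvex model that we solve globally, the noise gives an exponential gain in sample size over the modified loss alone.

The main difficulty is that $c_\parallel\ne c_\perp$ in general. The long-time dynamics then need not be a gradient flow, and the theory of label noise does not apply. We overcome this with an exact identity: the spread of the weight vectors is dissipated at a rate given by a convex combination of $c_\parallel$ and $c_\perp$. The same dissipation controls the non-gradient part of the drift, so condensation is what makes the descent of sharpness possible.

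## 2 Related works

Much of the theory of dropout concerns the modified loss, including its minimizers for linear networks (Mianjy et al., 2018) and its capacity control (Arora et al., 2021). The dynamics has been studied in the kernel regime (Mianjy and Arora, 2020) and in mean-field limits on bounded time intervals (Chizat et al., 2025). Shalova et al. (2024) let both the learning rate and the dropout rate vanish, and obtain a constrained gradient flow of the explicit penalty. Zhang et al. (2021, 2023) derive a resemblance between the covariance and the Hessian under heuristic approximations.

For label noise, Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) show that the noise penalizes the Hessian trace. Li et al. build on Katzenberger (1991), and their sparse recovery result is the model for our Theorem 5. Their limit theorem assumes a nondegenerate manifold of minima. This can fail when features lose rank, so Appendix B proves the version that we need as a tool. Larsson (2026) studies analytic zero sets under isotropic noise.

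Condensation by other mechanisms is analyzed by Chen et al. (2023) for minibatch noise near invariant sets, by Gatmiry et al. (2024) for label noise in two-layer networks, and by Xu et al. (2026) for weight decay. Ziyin et al. (2024) study noise-driven motion along symmetries. The matrix inequality in our Theorem 2 is a real form of the purification bound for quantum Fisher information (Fujiwara and Imai, 2008). Our passage from a Lyapunov function to almost sure convergence follows Benaïm et al. (2005) and Davis et al. (2020).

## 3 Preliminary

### 3.1 Notations

We write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_a$, and $\odot$ is the entrywise product. The symbol $\lesssim$ hides a constant factor.

### 3.2 Neural networks and loss function

The sample is $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$. The network is
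$$f_\theta(x)=\sum_{r=1}^m u_r(\theta,x),\qquad m\ge2,$$
where $u_r$ is the contribution of the $r$-th unit of the last hidden layer. Each $u_r$ is real analytic in $\theta\in\mathbb R^D$, and we write $u=(u_1,\dots,u_m)$.

The loss is $\psi(yf)$, where $\psi$ is analytic, $\psi''>0$, and $\psi$ has a minimizer $z_*>0$. The square loss $\psi(z)=(1-z)^2/2$ and the logistic loss with label smoothing are examples.

Theorems 2 and 3 concern a dense last hidden layer.

**Assumption 1.** We have $\theta=(W,\phi)$ and $u_r=\sigma(w_r^\top h_\phi(x))$, where $w_r^\top$ are the rows of $W$. The functions $\sigma$ and $\phi\mapsto h_\phi(x)$ are analytic, and $\sigma'>0$. For every $\phi$, the only vector $v$ with $v^\top h_\phi(x_i)=0$ and $\nabla_\phi(v^\top h_\phi(x_i))=0$ for all $i$ is $v=0$.

A common fixed output weight is absorbed in $\sigma$. For odd $\sigma$, output signs are absorbed in the $w_r$. The last condition holds whenever $h_\phi=(\sigma_1(g(x)+c),1)$ with a trainable bias $c$ and $\sigma_1'>0$, for any analytic network $g$ below.

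### 3.3 Dropout

Fix the keep probability $p\in(0,1)$ and let $\lambda=(1-p)/p$. A mask $\eta\in\mathbb R^m$ has independent entries, equal to $1/p$ with probability $p$ and to $0$ otherwise. Each step uses indices $i_1,\dots,i_B$, which are either the full batch or independent uniform draws, and independent masks $\eta^1,\dots,\eta^B$:
$$\theta_{N+1}=\theta_N-\frac{\varepsilon_N}{B}\sum_{j=1}^B\nabla_\theta\,\psi\big(y_{i_j}\,\eta^j\cdot u(\theta_N,x_{i_j})\big).\tag{1}$$
Each example has its own mask, as in Srivastava et al. (2014). The theoretical model of Zhang et al. (2023) shares one mask across the batch, and Remark 1 shows that the distinction matters.

Let $\Sigma(\theta)$ be the covariance of the stochastic gradient in (1). The learning rates and the associated clock are
$$\varepsilon_N=\varepsilon(1+N)^{-\alpha},\quad 0\le\alpha\le\tfrac12,\qquad \tau_N=\sum_{k<N}\varepsilon_k^2\to\infty .$$

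## 4 Long-time modified equation for dropout

### 4.1 Modified loss

The mean of (1) is a gradient step on
$$L(\theta)=\frac1n\sum_i\mathcal E\big(y_iu(\theta,x_i)\big),\qquad \mathcal E(v)=\mathbb E\,\psi(\eta\cdot v).$$
The masks that keep a single unit show that $\mathcal E$ is coercive and $\nabla^2\mathcal E\succ0$. By symmetry its minimizer is $\bar u\mathbf 1$, and $\bar u>0$ because $\psi'(0)<0$. Thus $L\ge L_*:=\mathcal E(\bar u\mathbf 1)$, with equality on the set of *interpolating minima*
$$\mathcal Z=\{\theta:\ u_r(\theta,x_i)=\bar uy_i\ \text{for all } r,i\}.$$
Under Assumption 1, $\mathcal Z$ is nonempty as soon as one unit can fit the targets $\bar uy_i$.

The modified loss makes the units agree only on the training inputs. Adding to each $w_r$ any vector orthogonal to the features $h_\phi(x_i)$ keeps $\theta$ in $\mathcal Z$, and gradient descent on $L$ never leaves such a point.

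Let $A(v)=2\int_0^1(1-s)\nabla^2\mathcal E(\bar u\mathbf 1+sv)\,ds\succ0$ and $\chi(v)=A(v)^{1/2}v$. Define the analytic map $F:\mathbb R^D\to(\mathbb R^m)^n$ by its blocks $n^{-1/2}\chi(v_i)$, where $v_i=y_iu(\theta,x_i)-\bar u\mathbf 1$. Taylor's formula gives
$$\ell:=L-L_*=\tfrac12|F|^2 .$$
We write $F_a$ for the scalar components of $F$, and set $J=DF$, $H=J^\top J$ and $G=JJ^\top$.

### 4.2 Explicit form of the noise structure

Let $\Pi$ be the projection of $(\mathbb R^m)^n$ that subtracts from each block its mean. Put
$$H_\parallel=J^\top(I-\Pi)J,\qquad H_\perp=J^\top\Pi J .$$
The first is the curvature from changing the network's output. The second is the curvature from making the units disagree.

**Theorem 1 (Hessian–variance alignment).** *Let $K\sim\mathrm{Bin}(m,p)$, evaluate $\psi'$ and $\psi''$ at $\bar uK/p$, and set*
$$c_\parallel=\frac{\mathbb E[\psi'^2K^2]}{B\,\mathbb E[\psi''K^2]},\qquad c_\perp=\frac{\mathbb E[\psi'^2K(m-K)]}{B\,\mathbb E[\psi''K(m-K)]}.$$
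*At every $\theta\in\mathcal Z$,*
$$\nabla^2L=H_\parallel+H_\perp,\qquad \Sigma=c_\parallel H_\parallel+c_\perp H_\perp .$$
*Both constants are positive, and $c_\parallel/c_\perp=1+O(1/m)$ for fixed $p$ and $\psi$. For the square loss,*
$$c_\perp=\frac{1+\lambda(m-2)}{B(m+\lambda)^2},\qquad c_\parallel-c_\perp=\frac{(\lambda^2-1)m}{B(m+\lambda)^3},$$
*so that $\Sigma=\frac{m-1}{B(m+1)^2}\nabla^2L$ on $\mathcal Z$ when $p=1/2$.*

In every direction, the variance of the gradient noise is therefore the curvature times a number between $c_\parallel$ and $c_\perp$. We write
$$\Lambda=c_\parallel(I-\Pi)+c_\perp\Pi,\qquad \Psi=\operatorname{Tr}(J^\top\Lambda J).$$
We call $\Psi$ the *weighted sharpness*. On $\mathcal Z$ it equals $\operatorname{Tr}\Sigma=c_\perp(1+O(1/m))\operatorname{Tr}\nabla^2L$.

### 4.3 The modified equation

For $\theta\in\mathcal Z$, let $\mathcal N(\theta)$ be the span of all limits of $\nabla\ell(\theta')/|\nabla\ell(\theta')|$ as $\theta'\to\theta$. Let $P(\theta)$ be the orthogonal projection onto $\mathcal N(\theta)^\perp$. Where $J$ is surjective, $\mathcal Z$ is a manifold and $P$ is its tangent projection. We call $\theta$ a *critical point of $\Psi$ on $\mathcal Z$* if $P\nabla\Psi=0$ there.

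A *solution* is an absolutely continuous curve in $\mathcal Z$ that satisfies, for almost every $\tau$,
$$\dot\Theta=-P(\Theta)\,b(\Theta),\qquad b=\sum_a\nabla^2F_a\,J^\top\Big(\int_0^\infty e^{-sG}\Lambda Ge^{-sG}ds\Big)e_a .\tag{2}$$
We do not claim uniqueness at singular points. Our estimates hold for every solution.

**Proposition 1.** *Suppose that the gradient flow of $L$ from $\theta_0$ converges to $\theta_*\in\mathcal Z$. Let $0<\underline\tau<\bar\tau$, and suppose that the solutions from $\theta_*$ stay in a common bounded set up to time $\bar\tau$. Then, as $\varepsilon\to0$,*
$$\inf_\Theta\ \max_{\underline\tau\le\tau_N\le\bar\tau}|\theta_N-\Theta(\tau_N)|\to0\quad\text{in probability},$$
*where the infimum is over solutions with $\Theta(0)=\theta_*$.*

For a constant learning rate, (2) describes dropout over order $\varepsilon^{-2}$ steps.

## 5 The effect of the noise structure on condensation and flatness

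### 5.1 Condensation

Under Assumption 1, split $J=(J_W,J_\phi)$ and define
$$V=\frac12\sum_r|w_r-\bar w|^2,\qquad \bar w=\frac1m\sum_rw_r,\qquad Q=|\Pi J_\phi|_F^2 .$$

**Theorem 2 (dissipation identity).** *Under Assumption 1 there is a function $\mathcal I$ on $\mathcal Z$, with $0\le\mathcal I\le Q$, such that every solution of (2) satisfies*
$$\frac{dV}{d\tau}=-\frac12\big[c_\perp(Q-\mathcal I)+c_\parallel\mathcal I\big]\le-\frac12\min(c_\parallel,c_\perp)\,Q\quad\text{a.e.}$$
*Moreover $Q\gtrsim V$ on compact subsets of $\mathcal Z$. Hence $V$ decays exponentially along every bounded solution.*

### 5.2 Convergence to condensed flat minima

Our main theorem concerns the iterates themselves, over infinite time. Let
$$\mathcal A=\Big\{\sup_N|\theta_N|<\infty,\ \ \liminf_NL(\theta_N)=L_*\Big\},$$
and let $z(\theta)=(w_r^\top h_\phi(x_i))_{i,r}$ be the preactivations of the dropout layer.

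**Theorem 3 (every dropout rate).** *Let Assumption 1 hold, and let $p\in(0,1)$ and $0<\alpha\le1/2$.*

*(a) For every $\varepsilon>0$ and every $\theta_0$, the following hold almost surely on $\mathcal A$:*

- *$L(\theta_N)\to L_*$;*
- *$|w_r-w_s|\to0$ for all units $r,s$;*
- *$\Psi(\theta_N)$ converges, and every limit point of $(\theta_N)$ is a critical point of $\Psi$ on $\mathcal Z$.*

*(b) Suppose that the gradient flow of $L$ from $\theta_0$ converges to a point of $\mathcal Z$. Suppose also that, on $\mathcal Z$, the function $\Psi$ has bounded sublevel sets and $|D^2z|^2\lesssim1+\Psi$. Then $\mathbb P(\mathcal A)\to1$ as $\varepsilon\to0$.*

The conditions on $\mathcal Z$ in (b) hold for three-layer networks $h_\phi=(\sigma_1(W_1x+c),1)$ with $\sigma_1'$ bounded between positive constants and $\sigma_1''$ bounded. To see this, discard the components of $(W_1,c)$ orthogonal to the vectors $(x_i,1)$, which never move. On $\mathcal Z$, up to a constant, $\Psi$ dominates $\sum_i|h_\phi(x_i)|^2$ and the squared norm of the non-bias part of $W$. The first quantity bounds $(W_1,c)$, the second controls $D^2z$, and the constraints determine the remaining biases.

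At rate $1/2$, Assumption 1 is not needed for flatness.

**Theorem 4 (every architecture).** *Let $p=1/2$, let $\psi$ be the square loss, and let $0<\alpha\le1/2$.*

*(a) For arbitrary analytic $u_r$, almost surely on $\mathcal A$, we have $L(\theta_N)\to L_*$, the trace $\operatorname{Tr}\nabla^2L(\theta_N)$ converges, and every limit point is a critical point of $\operatorname{Tr}H$ on $\mathcal Z$.*

*(b) Suppose that $u_r=a_r\sigma(w_r^\top h_\phi(x))$ with trainable $a_r$, where $\sigma$ is odd and $\sigma,h_\phi$ are as in Assumption 1. Then $W$ has rank one at every such critical point.*

Part (b) covers deep tanh networks with all layers trained. Their last hidden layer retains at most two opposite orientations.

**Remark 1.** Independent masks are essential for the descent of sharpness. With one mask shared by the full batch, Proposition 1 still holds, with a singular matrix $\Lambda$. Appendix C.4 gives an analytic model in which the sharpness then tends to infinity along (2).

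### 5.3 Global flatness and generalization

We now consider a two-layer network with trainable input gains,
$$u_r=\sigma\big(w_r^\top(\gamma\odot x)\big),\qquad x,\gamma\in\mathbb R^d,\quad d\ge\max(n,4).$$
We use the square loss and an odd analytic $\sigma$ with $1/2\le\sigma'\le2$. Let $X\in\mathbb R^{n\times d}$ be the input matrix. Write $X_j$ and $W_j$ for the columns of $X$ and $W$, and put $s_j^2=|X_j|^2/n$ and $z_0=\sigma^{-1}(\bar u)$. The initialization lies in
$$\mathcal O=\{|\gamma_j-1|<1/d,\ |W_j|<1/d\ \text{for all } j\}.$$
Define
$$\hat\beta=\arg\min\Big\{\sum_js_j^2|\beta_j|:\ X\beta=z_0y\Big\}.\tag{3}$$

**Theorem 5.** *Let $p\in(0,1)$, $m\ge2$ and $0<\alpha\le1/2$ be fixed.*

*(a) For almost every $X$, the vector $\hat\beta$ is unique, and every minimizer of $\operatorname{Tr}\nabla^2L$ on $\mathcal Z$ has $\gamma\odot w_r=\hat\beta$ for all $r$. For almost every $\theta_0\in\mathcal O$, dropout satisfies*
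$$\lim_{\varepsilon\to0}\mathbb P\big(\gamma\odot w_r\to\hat\beta\text{ for all } r\text{ as }N\to\infty\big)=1 .$$

*(b) Let $y$ be uniform on $\{\pm1\}$ and $x\sim N(y\mu,I_d)$, where $\mu$ is a fixed vector padded with zeros as $d\to\infty$. There are absolute constants $c_0,C_0>0$ such that, if $|\mu|\ge C_0$, the following hold with probability tending to one over the sample.*

- *If $n/\log d\to\infty$ and $n\le\sqrt d$, the limit classifier $\operatorname{sign}(\hat\beta^\top x)$ of dropout has test error at most $e^{-c_0|\mu|^2}$.*
- *If $n=o(d)$, the gradient flow of $L$ from any $\theta_0\in\mathcal O$ converges to a global minimizer with test error at least $1/2-O(\sqrt{n/d})$.*

The two procedures minimize the same modified loss from the same initialization, so the separation comes from the noise.

## 6 Conclusion

We have shown that the noise of last-layer dropout is aligned with the Hessian, condenses the layer, and drives the iterates to critical points of a weighted sharpness. In a model that can be solved globally, it selects the flattest function and improves generalization.

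The results require analytic networks, binary labels, and runs that approach the interpolating minima. For general architectures the flatness conclusion is first-order, and we give no polynomial bound on the training time. Dropout in several layers, ReLU activations, and trainable output weights at $p\ne1/2$ remain open.

## Appendix A. Computation of the covariance

Write $A=A(0)=\mathbb E[\psi''\eta\eta^\top]$ and $\Gamma=\mathbb E[\psi'^2\eta\eta^\top]$, with argument $\bar u\,\eta\cdot\mathbf 1=\bar uK/p$.

Since $D\chi(0)=A^{1/2}$, the matrices $D\chi(v_i)$ are invertible when $|F|$ is small. The stochastic gradient is then $J^\top\omega$, where the $i$-th block of $\omega$ is
$$\frac{\sqrt n}{B}D\chi(v_i)^{-\top}\sum_{j:\,i_j=i}\psi'\big(\eta^j\cdot(\bar u\mathbf 1+v_i)\big)\eta^j .$$
We have $\nabla\mathcal E(\bar u\mathbf 1+v)=D\chi(v)^\top\chi(v)$. When $F=0$, the summands are independent and centered given the indices. Hence, for small $|F|$,
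$$|\omega|\lesssim1,\qquad \mathbb E\,\omega=F,\qquad \mathbb E\,\omega\omega^\top=\Lambda+O(|F|),\tag{4}$$
with $\Lambda=B^{-1}I_n\otimes A^{-1/2}\Gamma A^{-1/2}$.

**Proof of Theorem 1.** The matrices $A$ and $\Gamma$ commute with permutations, so each acts as a scalar on $\mathbf 1$ and as a scalar on $\mathbf 1^\perp$. The squared norms of the two components of $\eta$ are $K^2/(mp^2)$ and $K(m-K)/(mp^2)$. Taking traces on the two subspaces gives $\Lambda=c_\parallel(I-\Pi)+c_\perp\Pi$. On $\mathcal Z$ we have $\nabla^2L=J^\top J$ and $\Sigma=J^\top\Lambda J$, which proves the two identities.

Stationarity of $\bar u$ reads $\mathbb E[K\psi'(\bar uK/p)]=0$. As $\psi'$ is strictly increasing and $m\ge2$, this forces $\psi'(\bar u/p)<0$. The masks with $K=1$ then give $\Gamma\succ0$, so both constants are positive.

Write $K=mp(1+\xi)$. Then $|\xi|\le1/p$, $\mathbb E\xi=0$, $\mathbb E\xi^2=\lambda/m$, and $\mathbb E\xi^3,\mathbb E\xi^4=O(m^{-2})$. The increasing function $z\mapsto\mathbb E[(1+\xi)\psi'(z(1+\xi))]$ vanishes at $m\bar u$ and equals $\psi'(z)+O(1/m)$ locally uniformly. Thus $m\bar u=z_*+O(1/m)$.

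Up to normalization, both $K^2$ and $K(m-K)$ are polynomials in $\xi$ with constant term one and coefficients depending only on $p$. Taylor expansion shows that both $Bc_\parallel$ and $Bc_\perp$ equal $\lambda z_*^2\psi''(z_*)/m+O(m^{-2})$.

For the square loss, $A=\mathbf 1\mathbf 1^\top+\lambda I$ and $\bar u=1/(m+\lambda)$. Conditioning on one or two units being kept gives
$$(m+\lambda)^2\Gamma_{rr}=\lambda(1+\lambda)(m-1),\qquad (m+\lambda)^2\Gamma_{rs}=\lambda(m-2)+\lambda^2\quad(r\ne s).$$
Therefore $(m+\lambda)^2\Gamma=(1+\lambda(m-2))A+(\lambda^2-1)\mathbf 1\mathbf 1^\top$, which yields the stated values. ∎

## Appendix B. Proof details for the modified equation

This appendix uses only analyticity and (4), so it applies to any constant matrix $\Lambda$. Let $\Phi_t$ be the gradient flow of $\ell$. Katzenberger's method tracks $\Phi_\infty(\theta_N)$, but $\Phi_\infty$ need not be smooth here. We track $\Phi_T(\theta_N)$ with $T$ of order $\varepsilon_N^{-1/2}$ instead.

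### B.1 Geometric facts

Fix a closed ball $\mathcal B$, and let $\mathcal B_1,\mathcal B_2$ be its enlargements by $1$ and $2$. Constants may depend on $\mathcal B$ and on the model, but not on $T$, $N$ or $\varepsilon$. We use two classical facts about analytic functions (Kurdyka and Parusiński, 1994; Loi, 1998).

- **Łojasiewicz inequality.** There is $\kappa\in(0,1/8]$ such that $|\nabla\ell|^2\ge\ell^{2-4\kappa}$ at all points of $\mathcal B_2$ where $\ell$ is small enough.
- **Thom stratification.** Inside any open ball, $\mathcal Z$ is a finite disjoint union of $C^D$ submanifolds, called strata, whose tangent space at each point $\theta$ is orthogonal to $\mathcal N(\theta)$.

We record four consequences.

**(G1)** An absolutely continuous curve in $\mathcal Z$ satisfies $\dot\Theta=P(\Theta)\dot\Theta$ a.e. Indeed, among the times spent in a given stratum, only countably many are isolated. At the others the derivative, if it exists, is tangent to the stratum.

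**(G2)** The critical values of $\Psi$ on $\mathcal Z$ form a null set, by Sard's theorem on each stratum.

**(G3)** If a continuous vector field $Y$ satisfies $JY=O(|F|)$ near $\theta\in\mathcal Z$, then $PY=Y$ at $\theta$. This holds because $Y\cdot\nabla\ell=O(\ell)=o(|\nabla\ell|)$.

**(G4)** We have $PJ^\top=0$ on $\mathcal Z$, because $\nabla\ell(\theta+s\xi)/s\to H\xi$ and $H$ has the same range as $J^\top$.

Put $k_j(s)=(1+s)^{-j/2}$. The spectral theorem gives $|e^{-sH}J^\top|\lesssim k_1$ and $|Je^{-sH}J^\top|\lesssim k_2$, whatever the rank of $J$. Define
$$\beta_s(\theta,\omega)=\sum_a(Ge^{-sG}\omega)_a\,\nabla^2F_a\,J^\top e^{-sG}\omega,\qquad \beta=\int_0^\infty\beta_s\,ds .$$
Then $|\beta_s|\lesssim k_3|\omega|^2$. The drift $b$ is the mean of $\beta$ when $\mathbb E\,\omega\omega^\top=\Lambda$. Hence $b$ is continuous, and $\mathbb E\beta=b+O(|F|)$ under (4).

### B.2 Estimates on the gradient flow

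Let $T$ be a large power of two. Put $\delta=T^{-\kappa/2}$, $a_t=1/(T(1+t))$, and
$$\mathcal G_T(C)=\{\theta:\ \ell(\Phi_t\theta)\le Ca_t^{1+\kappa}\ \text{ for } t=0,1,2,4,\dots,T\}.$$
Note that $\mathcal G_{2T}(1)\subset\mathcal G_T(1)$.

**Lemma 1.** *Let $\theta\in\mathcal B_1\cap\mathcal G_T(2)$, and evaluate $J$ and $H$ at $\theta$. Let $\xi=J^\top\omega$ with $|\omega|\lesssim1$, and let $\theta'=\theta-h\xi$ with $0\le h\le T^{-2}$. Set*
$$\vartheta_s=\Phi_s(\theta'),\qquad \xi_s=D\Phi_s(\theta')\xi,\qquad \zeta_s=D^2\Phi_s(\theta')[\xi,\xi].$$
*Then, for $0\le s\le T$:*

*(a) $|\vartheta_s-\Phi_s\theta|\lesssim T^{-2}$, $\ |\vartheta_s-\theta|\lesssim\delta T^{-1/2}$ and $|F(\vartheta_s)|\lesssim\delta T^{-1/2}k_1$;*

*(b) $|\xi_s|\lesssim k_1$, $\ |J(\vartheta_s)\xi_s|\lesssim k_2$ and $|\zeta_s|\lesssim1$;*

*(c) $\zeta_T=-2e^{-TH}\beta(\theta,\omega)+O(\delta\log T)$.*

**Proof.** (a) Since $\ell$ decreases along the flow, $\ell(\Phi_s\theta)\lesssim a_s^{1+\kappa}$ for all $s\le T$. By Cauchy–Schwarz, the path length on $[2^j-1,2^{j+1}-1]$ is at most $(2^j\ell(\Phi_{2^j-1}\theta))^{1/2}\lesssim\delta T^{-1/2}2^{-j\kappa/2}$. Summing over $j$ proves (a) for $h=0$.

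For general $h$, use $\nabla^2\ell\succeq-C|F|I$. The distance $\rho_s=|\vartheta_s-\Phi_s\theta|$ satisfies $\dot\rho_s\le C(|F(\Phi_s\theta)|+\rho_s)\rho_s$. We have $\rho_0\lesssim T^{-2}$ and $\int_0^T|F(\Phi_s\theta)|\,ds\lesssim\delta$. Gronwall's inequality, applied as long as $\rho_s\le1/T$, gives $\rho_s\lesssim T^{-2}$ on $[0,T]$. This proves (a).

(b) By (a),
$$\nabla^2\ell(\vartheta_s)=H+J^\top E_s+E_s^\top J+R_s,\qquad |E_s|\lesssim\delta T^{-1/2},\quad |R_s|\lesssim\delta T^{-1/2}k_1,$$
where $E_s=J(\vartheta_s)-J$. Let $v$ solve $\dot v=-\nabla^2\ell(\vartheta_s)v+f_s$. Let $v^0$ solve the same initial value problem with $H$ in place of $\nabla^2\ell$. For $j\in\{0,1\}$ put
$$\|v\|_j=\sup_{s\le T}\big(|v_s|/k_j+|Jv_s|/k_{j+1}\big).$$
Duhamel's formula gives, with $*$ denoting convolution on $[0,s]$,
$$|v-v^0|\lesssim\delta T^{-1/2}\|v\|_j\,(k_1*k_j+k_0*k_{j+1}),$$
$$|J(v-v^0)|\lesssim\delta T^{-1/2}\|v\|_j\,(k_2*k_j+k_1*k_{j+1}).$$
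On $[0,T]$ we have $k_i*k_l\lesssim k_{i+l-2}\log T$ for $0\le i,l\le2$, and $T^{-1/2}\lesssim k_1$. Therefore
$$\|v-v^0\|_j\lesssim\delta\log T\,\|v\|_j .\tag{5}$$
For $\xi_s$, the forcing is zero and $\xi_s^0=e^{-sH}J^\top\omega$. So (5) gives $\|\xi\|_1\lesssim1$ and $\|\xi-\xi^0\|_1\lesssim\delta\log T$. These imply the first two bounds in (b).

For $\zeta_s$, the initial value is zero and the forcing is $-\nabla^3\ell(\vartheta_s)[\xi_s,\xi_s]$. With all derivatives evaluated at $\vartheta_s$,
$$\nabla^3\ell[\xi_s,\xi_s]=\sum_a\Big(2(\nabla F_a\cdot\xi_s)\nabla^2F_a\xi_s+\nabla^2F_a[\xi_s,\xi_s]\nabla F_a+F_a\nabla^3F_a[\xi_s,\xi_s]\Big).$$
By the preceding bounds this equals $2\beta_s+J^\top q_s+O(\delta k_3\log T)$, with $|q_s|\lesssim k_2$. Thus $|\zeta^0|\lesssim k_0*k_3+k_1*k_2\lesssim1$ and $|J\zeta^0|\lesssim k_1*k_3+k_2*k_2\lesssim k_1$. Now (5) with $j=0$ completes (b).

(c) Since $(k_1*k_2)(T)\lesssim T^{-1/2}\log T$, the same estimates give
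$$\zeta_T=-2\int_0^Te^{-(T-s)H}\beta_s\,ds+O(\delta\log T).$$
We conclude using $|e^{-(T-s)H}-e^{-TH}|\le2s/T$ and $\int_0^\infty\min(1,s/T)k_3\,ds\lesssim T^{-1/2}$. ∎

### B.3 Estimates on the dropout iteration

**Lemma 2.** *Let $N_0$ be a stopping time with $\theta_{N_0}\in\mathcal B\cap\mathcal G_T(1)$ and $\varepsilon_{N_0}\le T^{-2}$. Let $N_1$ be the first index with $\sum_{N_0\le N<N_1}\varepsilon_N\ge T^{2-\kappa}$. For large $T$, with conditional probability at least $1-\exp(-T^{\kappa/2})$:*

*(i) $\theta_N\in\mathcal B_1\cap\mathcal G_T(2)$ for $N_0\le N\le N_1$, and $\theta_{N_1}\in\mathcal G_{2T}(1)$;*

*(ii) $\sum_{N_0\le N<N_1}\varepsilon_N|\nabla\ell(\Phi_T\theta_N)|^2\lesssim T^{-2-\kappa}$;*

*(iii) for $N_0\le N'\le N_1$, we have $|\theta_{N'}-\theta_{N_0}|\lesssim T^{-\kappa}$ and*
$$\theta_{N'}-\theta_{N_0}=-\sum_{N_0\le N<N'}\Big(\varepsilon_N\nabla\ell(\Phi_T\theta_N)+\varepsilon_N^2e^{-TH(\theta_N)}b(\theta_N)\Big)+O(T^{-5\kappa/4}).$$

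**Proof.** Stop the iterates at their first exit from $\mathcal B_1\cap\mathcal G_T(2)$. We use the exact identity $D\Phi_t(\theta)\nabla\ell(\theta)=\nabla\ell(\Phi_t\theta)$.

*Step 1: the loss.* Fix $t\in\{0,1,2,4,\dots,T\}$, and write $a=a_t$ and $\ell_N=\ell(\Phi_t\theta_N)$. Consider the function $h\mapsto\ell(\Phi_t(\theta_N-hJ^\top\omega))$. Its derivative at $0$ has conditional mean $-|\nabla\ell(\Phi_t\theta_N)|^2$, and is $O(\sqrt{\ell_N}\,k_2(t))$ by Lemma 1. Its second derivative is
$$\nabla^2\ell[\xi_t,\xi_t]+\nabla\ell\cdot\zeta_t=O\big(k_4(t)+|\nabla\ell(\Phi_t\theta_N)|\big).$$
Since $\varepsilon_Nk_4(t)\le a^2$, Taylor's formula and Young's inequality give
$$\ell_{N+1}\le\ell_N-\tfrac12\varepsilon_N|\nabla\ell(\Phi_t\theta_N)|^2+C\varepsilon_Na^2+\Delta_N,\tag{6}$$
where $\Delta_N$ is a martingale difference with $\Delta_N^2\lesssim\varepsilon_Na^{3+\kappa}$.

Let $Y_N=\exp(a^{-1-2\kappa}\ell_N-a^{-\kappa}/40)$. Hoeffding's lemma and the Łojasiewicz inequality give
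$$\mathbb E[Y_{N+1}\mid\mathcal F_N]\le Y_N\exp\Big(\varepsilon_Na^{-1-2\kappa}\big(-\tfrac12\ell_N^{2-4\kappa}+Ca^{2-\kappa}\big)\Big).$$
If $Y_N\ge1$, then $\ell_N^{2-4\kappa}\gtrsim a^{2-2\kappa}$ and the negative term dominates. If $Y_N<1$, the expected increase is $O(\varepsilon_Na^{1-3\kappa})$. In both cases,
$$\mathbb E[Y_{N+1}\mid\mathcal F_N]\le Y_N\exp(-c\,\varepsilon_Na^{1-4\kappa})+\varepsilon_N .$$

Initially $Y_{N_0}\le\exp(a^{-\kappa})$, and the step sizes sum to at most $T^2$. By Markov's inequality, the probability of stopping with $\ell_N>2a^{1+\kappa}$ is at most $(\exp(a^{-\kappa})+T^2)\exp(-1.9\,a^{-\kappa})$.

Next, $T^{2-\kappa}a^{1-3\kappa}\ge T^{5\kappa}/2$, so $\mathbb E[Y_{N_1};\text{not stopped}]\le2T^2$. The probability of not stopping and ending with $\ell_{N_1}>a^{1+\kappa}/20$ is therefore at most $2T^2\exp(-a^{-\kappa}/40)$.

Take a union bound over $t$, using $a^{-\kappa}\ge T^\kappa$. The final bounds $\ell(\Phi_t\theta_{N_1})\le a_t^{1+\kappa}/20$, together with $\ell\circ\Phi_{2T}\le\ell\circ\Phi_T$, imply $\theta_{N_1}\in\mathcal G_{2T}(1)$. This proves (i), provided there is no exit from $\mathcal B_1$.

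*Step 2: the energy.* Sum (6) with $t=T$. The squared bounds on the $\Delta_N$ sum to $O(T^{-4-3\kappa})$. By Azuma's maximal inequality, their partial sums stay below $T^{-2-\kappa}$ except with probability $\exp(-cT^\kappa)$. This gives (ii) up to the stopping time.

*Step 3: the position.* Taylor's formula and Lemma 1 give
$$\Phi_T\theta_{N+1}-\Phi_T\theta_N=-\varepsilon_N\nabla\ell(\Phi_T\theta_N)-\varepsilon_N^2e^{-TH}b(\theta_N)+O(\varepsilon_N^2\delta\log T)+\Delta_N',$$
with martingale differences $|\Delta'_N|\lesssim\varepsilon_NT^{-1/2}$. We have $\sum\varepsilon_N^2\lesssim T^{-\kappa}$. So the partial sums of $\Delta'_N$ have norm at most $T^{-1/4}$ except with probability $C\exp(-c\sqrt T)$.

Also $|\Phi_T\theta_N-\theta_N|\lesssim T^{-1/2}$ by Lemma 1(a), including at the stopping time. This proves the expansion in (iii). Cauchy–Schwarz and (ii) bound its right side by $CT^{-\kappa}$, which rules out an exit from $\mathcal B_1$. ∎

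We call $[N_0,N_1]$ a *block of level $T$*. A *run* is a sequence of consecutive blocks, starting at some level $T_0$, with the following rule.

- If $\varepsilon_{N_1}\le(2T)^{-2}$, the block is *transient*, and the next level is $2T$.
- Otherwise the block is *regular*, and the level stays at $T$.

The run stops if a block would start outside $\mathcal B$. It is *successful* if (i)–(iii) hold in all its blocks.

Each level has at most one transient block. In a regular block $T^{-2}/4<\varepsilon_N\le T^{-2}$, so the clock advances by an amount of order $T^{-\kappa}$. For $\alpha>0$, there are at most $(4\varepsilon T^2)^{1/\alpha}$ regular blocks of level $T$. Summing the failure probabilities over the levels, we obtain
$$\mathbb P(\text{the run is not successful})\to0\quad\text{as }T_0\to\infty,\tag{7}$$
uniformly for bounded $\varepsilon$. For $\alpha=0$, (7) holds up to any fixed clock time.

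### B.4 Passage to the limit

**Lemma 3.** *Consider a sequence of segments of successful runs, whose initial levels tend to infinity and whose clock lengths tend to $\bar\tau<\infty$. View each as a step function $\Theta^k$ of the elapsed clock time, extended by its final value. Then a subsequence converges uniformly to a continuous curve that solves (2) on $[0,\bar\tau]$.*

**Proof.** The transient blocks contribute $o(1)$ in total to the clock and to the displacement, and so do the two incomplete blocks at the ends. Set $\nu^k=0$ on these blocks. On the others put
$$\nu^k=g^k-(I-e^{-TH(\theta_N)})\,b(\theta_N),\qquad g^k=\nabla\ell(\Phi_T\theta_N)/\varepsilon_N .$$
By (ii), $\int|g^k|^2d\tau$ over a regular block is at most a constant times its clock length. The error in (iii) is $o(1)$ times that length. Hence $\nu^k$ is bounded in $L^2$, and
$$\Theta^k(\tau)=\Theta^k(0)-\int_0^\tau\big(b(\Theta^k)+\nu^k\big)\,ds+o(1)$$
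uniformly on the segment. Along a subsequence, $\Theta^k\to\Theta$ uniformly and $\nu^k\to\nu$ weakly. Then $\dot\Theta=-b(\Theta)-\nu$, and $\Theta$ lies in $\mathcal Z$ by (i). By (G1), it suffices to show that $P(\Theta)\nu^k\to0$ in $L^1$.

At each fixed $\tau$, the vector $g^k$ is a multiple of $\nabla\ell$ at a point tending to $\Theta(\tau)$. Thus $|P(\Theta)g^k|=o(1)|g^k|$ pointwise. Cauchy–Schwarz and dominated convergence give $P(\Theta)g^k\to0$ in $L^1$.

It remains to prove that $P(\Theta)(I-e^{-TH})\to0$ at each $\tau$. Fix $|v|\le1$, and put $\vartheta=\Phi_T\theta_N$ and $s=(\delta/T)^{1/2}$. Define
$$q(z)=Ts^{-2}\ell(\vartheta+sz)+\tfrac12|z-v|^2,\qquad q_0(z)=\tfrac T2|Jz|^2+\tfrac12|z-v|^2 .$$
By Lemma 1(a), $\sqrt Ts^{-1}F(\vartheta+sz)=\sqrt TJz+O(\sqrt\delta)$ for $|z|\le3$. So $|\sqrt q-\sqrt{q_0}|\lesssim\sqrt\delta$ there.

Since $q(0)\le1$, a global minimizer $\hat z$ of $q$ has $|\hat z|<3$. Strong convexity of $q_0$ gives $\hat z=(I+TH)^{-1}v+O(\delta^{1/4})$. The optimality condition for $\hat z$ then reads
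$$Ts^{-1}\nabla\ell(\vartheta+s\hat z)=v-\hat z=TH(I+TH)^{-1}v+o(1).$$
The left side is a bounded vector, parallel to $\nabla\ell$ at a point tending to $\Theta(\tau)$. Hence $P(\Theta)\,TH(I+TH)^{-1}\to0$. Finally, $I-e^{-TH}$ equals $TH(I+TH)^{-1}$ times a matrix of norm at most $2$. ∎

**Proof of Proposition 1.** Choose $\mathcal B$ whose interior contains the closure of the bounded set in the statement. Given $T_0$, choose $t$ with $|\Phi_t\theta_0-\theta_*|<1/T_0$ and $\ell(\Phi_t\theta_0)<(T_0(1+T_0))^{-1-\kappa}$. Let $N_0$ be the first index with $\sum_{N<N_0}\varepsilon_N\ge t$.

As $\varepsilon\to0$ we have $\tau_{N_0}\to0$. The stochastic gradients are unbiased and locally bounded, so Doob's and Gronwall's inequalities give $\theta_{N_0}\to\Phi_t\theta_0$ in probability. With probability tending to one, a run of level $T_0$ can therefore start at $N_0$.

Let $T_0\to\infty$ slowly as $\varepsilon\to0$. By (7), with probability tending to one we obtain a successful run that starts at clock time $o(1)$, within $o(1)$ of $\theta_*$. By Lemma 3, every sequence of such runs has a subsequence converging to a solution from $\theta_*$. For small $\varepsilon$ they cannot stop before time $\bar\tau$, since a limit would then reach the boundary of $\mathcal B$. ∎

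### B.5 Infinite time

**Lemma 4.** *Let $\alpha>0$, let $U$ be continuous, and let $\mathcal K\subset\mathcal Z$ be such that $U(\mathcal K)$ is a null set. Suppose that $U$ is nonincreasing along every solution in $\mathcal B_1$, and that $\Theta(0)\in\mathcal K$ whenever $U$ is constant along such a solution on $[0,1]$.*

*(a) Let $s\notin U(\mathcal K)$ and $s'>s$. There is $T_1$, independent of $\varepsilon$, such that no successful run passes from $\{U\le s\}$ to $\{U\ge s'\}$ after reaching level $T_1$.*

*(b) Along a successful run that never stops, $\ell(\theta_N)\to0$, $U(\theta_N)$ converges, and all limit points lie in $\mathcal K$. These conclusions hold almost surely on $\mathcal A\cap\{\theta_N\in\mathcal B\text{ for all }N\}$.*

*(c) In (a), suppose that $\mathcal Z\cap\{U\le s'\}$ lies in the interior of $\mathcal B$. Then a successful run that visits $\{U\le s\}$ at a high enough level never stops, and $\lim U(\theta_N)\le s'$.*

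**Proof.** (a) Otherwise there are such passages at levels tending to infinity. Start each at its last visit to $\{U\le s\}$, and apply Lemma 3. The step sizes tend to zero, so the limit has $U(\Theta(0))=s$. If the durations are bounded along a subsequence, the limit reaches $s'$, contradicting monotonicity. Otherwise $U(\Theta)\ge s$ on $[0,1]$. Then $U(\Theta)$ is constant, and $s\in U(\mathcal K)$, which is again a contradiction.

(b) The level tends to infinity, so $\ell(\theta_N)\to0$. The admissible values of $s$ in (a) are dense, so $U(\theta_N)$ converges. By Lemma 3, each limit point starts a solution along which $U$ is constant. It therefore lies in $\mathcal K$.

On the stated event, for each $T_0$ there is a first index with $\varepsilon_N\le T_0^{-2}$ and $\theta_N\in\mathcal B\cap\mathcal G_{T_0}(1)$. The run started there never stops. By (7), almost surely one of these runs is successful.

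(c) By (a), the run stays in $\{U\le s'\}$. On the compact set $(\mathcal B_1\setminus\operatorname{int}\mathcal B)\cap\{U\le s'\}$, the function $\ell$ has a positive lower bound. At high levels, (i) excludes this set. ∎

## Appendix C. Proof details for the main theorems

### C.1 Proof of Theorem 2

*Step 1: decomposition of the drift.* Fix $\theta\in\mathcal Z$, and work in an orthonormal eigenbasis of $G$, with eigenvalues $g_a$. Define the antisymmetric matrix
$$\Omega_{ab}=\frac{(\Pi G-G\Pi)_{ab}}{g_a+g_b},$$
with $\Omega_{ab}=0$ if $g_a=g_b=0$. Put $\mathcal I=|J^\top\Omega|_F^2$ and $c_\Delta=c_\perp-c_\parallel$.

If $g_b>0$, the $(b,a)$ entry of the integral in (2) is
$$\Lambda_{ba}\frac{g_a}{g_a+g_b}=\tfrac12(\Lambda+c_\Delta\Omega)_{ba}.$$
Rows with $g_b=0$ are annihilated by $J^\top$. Hence
$$b=\frac12\sum_a\nabla^2F_aJ^\top(\Lambda+c_\Delta\Omega)e_a=\frac14\nabla\Psi+\rho,\qquad \rho=\frac{c_\Delta}2\sum_a\nabla^2F_aJ^\top\Omega e_a .\tag{8}$$

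*Step 2: structure of a dense layer.* Write $h_i=h_\phi(x_i)$. On $\mathcal Z$ the preactivations equal a fixed vector $\bar z$, with entries $\bar z_i=\sigma^{-1}(\bar uy_i)$ independent of $r$. The map $F$ is a function of $z$. Its derivative at $\bar z$ is the invertible block-diagonal matrix $S$ with blocks $n^{-1/2}y_i\sigma'(\bar z_i)A^{1/2}$.

The matrix $S$ commutes with $\Pi$. So does
$$J_WJ_W^\top=S\big([h_i^\top h_j]_{ij}\otimes I_m\big)S^\top .$$
With $G_\phi=J_\phi J_\phi^\top$, it follows that $\Pi G-G\Pi=\Pi G_\phi-G_\phi\Pi$. By antisymmetry of $\Omega$,
$$\operatorname{Tr}(\Pi G_\phi\Omega)=\tfrac12\operatorname{Tr}\big((\Pi G-G\Pi)\Omega\big)=-\tfrac12\sum_{a,b}(g_a+g_b)\Omega_{ab}^2=-\mathcal I .\tag{9}$$
Cauchy–Schwarz now gives $\mathcal I\le|\Pi J_\phi|_F\,|J_\phi^\top\Omega|_F\le\sqrt{Q\,\mathcal I}$. Thus $\mathcal I\le Q$.

*Step 3: the derivative of $V$.* The vector field $Y=\nabla V$ moves $w_r$ by $w_r-\bar w$ and fixes $\phi$. Hence $Dz\,Y=\Pi z=\Pi(z-\bar z)$, and near $\theta$,
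$$JY=\Pi F+O(|F|^2).\tag{10}$$
By (G3), $PY=Y$ on $\mathcal Z$, so $dV/d\tau=-Y\cdot b$.

Differentiate (10) at $\theta$ in a direction $\xi=(\xi_W,\xi_\phi)$. Since $J\,DY\,\xi=\Pi J_W\xi_W$, we obtain
$$D^2F[Y,\xi]=\Pi J\xi-\Pi J_W\xi_W=\Pi J_\phi\xi_\phi .$$
Substituting in (8) and using (9),
$$Y\cdot b=\tfrac12\operatorname{Tr}\big(\Pi G_\phi(\Lambda+c_\Delta\Omega)\big)=\tfrac12(c_\perp Q-c_\Delta\mathcal I).$$
This is the stated identity.

*Step 4: coercivity.* Since $S$ is invertible and commutes with $\Pi$, we have $Q\gtrsim\sum_{r,i}|\nabla_\phi((w_r-\bar w)^\top h_i)|^2$. On $\mathcal Z$ we also have $(w_r-\bar w)^\top h_i=0$. By Assumption 1, the quadratic form
$$v\mapsto\sum_i\big((v^\top h_i)^2+|\nabla_\phi(v^\top h_i)|^2\big)$$
is positive definite, uniformly for $\phi$ in a compact set. Hence $Q\gtrsim V$. ∎

### C.2 Proof of Theorem 3

By (G4) and the invertibility of $S$, we have $P\,Dz^\top=0$ on $\mathcal Z$. The chain rule then gives $P\nabla^2F_a=\sum_kS_{ak}P\nabla^2z_k$. By (8) and $\mathcal I\le Q$,
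$$|P\rho|^2\lesssim|D^2z|^2\,\mathcal I\lesssim(1+\Psi)\,Q .$$
The last bound holds on any bounded part of $\mathcal Z$. Under the hypothesis of (b), it holds on all of $\mathcal Z$.

Along a solution, $\dot\Theta=-Pb$. Therefore
$$\frac{d\Psi}{d\tau}=4(b-\rho)\cdot\dot\Theta=-4|\dot\Theta|^2-4P\rho\cdot\dot\Theta\le-2|\dot\Theta|^2+2|P\rho|^2 .$$
Let $U=\log(1+\Psi)+MV$. By Theorem 2, for a large enough constant $M$,
$$\frac{dU}{d\tau}\le-\frac{2|\dot\Theta|^2}{1+\Psi}-Q .\tag{11}$$
If $U$ is constant along a solution, the solution is constant and $Q=0$. Then $V=0$ and $\rho=0$, so $P\nabla\Psi=4Pb=0$. By (G2), Lemma 4 applies with
$$\mathcal K=\{\theta\in\mathcal Z:\ V=0,\ P\nabla\Psi=0\}.$$

For (a), apply Lemma 4(b) to the balls of integer radius, choosing $M$ for each. Since $V$ vanishes at all limit points, $V(\theta_N)\to0$. The convergence of $U(\theta_N)$ then gives that of $\Psi(\theta_N)$.

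For (b), $M$ is independent of the ball, and $U$ has bounded sublevel sets on $\mathcal Z$. Let $\theta_*$ be the limit of the gradient flow. Choose $s'>s>U(\theta_*)$ with $s\notin U(\mathcal K)$, and choose $\mathcal B$ as in Lemma 4(c). With probability tending to one, the run constructed in the proof of Proposition 1 is successful and starts in $\{U\le s\}$. By Lemma 4(c) it never stops, so $\mathcal A$ holds. ∎

### C.3 Proof of Theorem 4

Here $\Lambda=cI$ by Theorem 1. Thus $\Psi=c\operatorname{Tr}H$, and (8) gives $b=\nabla\Psi/4$ for any architecture. Along solutions, $d\Psi/d\tau=-4|\dot\Theta|^2$. Lemma 4(b) with $U=\Psi$ proves (a), since $\operatorname{Tr}\nabla^2L=\operatorname{Tr}H+O(|F|)$.

For (b), let $\theta$ be a critical point. Near $\theta$, define $t_r=\sigma^{-1}(\bar u/a_r)\ne0$ and $\tilde w_r=w_r/t_r$. Since $\sigma$ is odd, $\tilde w_r^\top h_i=y_i+O(|F|)$. Put
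$$l_r=a_r\sigma'(t_r)t_r\ne0,\qquad \tilde A_{rs}=A_{rs}l_rl_s,\qquad R=\frac1n\sum_iD_\phi h_i\,D_\phi h_i^\top .$$
Then $\tilde A\succ0$, and on $\mathcal Z$,
$$|J_\phi|_F^2=\sum_{r,s}\tilde A_{rs}\,\tilde w_r^\top R\,\tilde w_s .$$
On $\mathcal Z$, the other parts of $\operatorname{Tr}H=|J|_F^2$ depend only on $a$ and $\phi$.

Freeze $\pi=\tilde A\mathbf 1/(\mathbf 1^\top\tilde A\mathbf 1)$ at $\theta$, and let $\Delta_r=\tilde w_r-\sum_s\pi_s\tilde w_s$. Then $\Delta_r^\top h_i=O(|F|)$. So the vector field $Y$ that moves each $w_r$ by $-t_r\Delta_r$ satisfies (G3), and $Y\cdot\nabla\Psi=0$ at $\theta$.

The line $\theta+hY(\theta)$ lies in $\mathcal Z$. By the choice of $\pi$, along this line
$$\operatorname{Tr}H=\text{const}+(1-h)^2\sum_{r,s}\tilde A_{rs}\Delta_r^\top R\Delta_s .$$
The sum must therefore vanish, and so $R\Delta_r=0$ for every $r$. Since also $\Delta_r^\top h_i=0$, the condition in Assumption 1 gives $\Delta_r=0$. All the $w_r$ are thus nonzero multiples of one vector. ∎

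### C.4 The example in Remark 1

Take the square loss, $n\ge2$ distinct inputs and a shared mask. Then (4) holds with $\Lambda=n^{-1}\mathbf 1\mathbf 1^\top\otimes A^{-1/2}\Gamma A^{-1/2}$. This matrix has an eigenvalue $\Lambda_1>0$ and an eigenvalue $\Lambda_2=0$.

Here $F$ is an invertible affine function of the values $u_r(\theta,x_i)$. We may therefore choose an analytic model with $\theta=(s,v)$ and, in an eigenbasis of $\Lambda$,
$$F=(e^{-s/2}v_1,\ e^{s/2}v_2,\ v_3,\dots,v_{mn}).$$
On $\mathcal Z=\{v=0\}$, the matrix $G$ commutes with $\Lambda$, so $b=\nabla\Psi/4$. There $\Psi=\Lambda_1e^{-s}+\text{const}$, and (2) becomes $\dot s=\Lambda_1e^{-s}/4$. Hence $s\to\infty$, and $\operatorname{Tr}H\ge e^s\to\infty$.

## Appendix D. Proof of Theorem 5

### D.1 Global convergence

For almost every $X$, the following three properties hold.

1. Any $n$ columns are linearly independent.
2. The vector $y$ is not in the span of any $n-1$ columns.
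3. No $\nu\in\mathbb R^n$ satisfies $|X_j^\top\nu|=s_j^2$ for $n+1$ indices $j$.

For the third, note that $n$ of the equations and their signs determine $\nu$. The remaining column must then lie in a null set.

*The gradient flow.* The loss $L$ is invariant under $(\gamma_j,W_j)\mapsto(c\gamma_j,W_j/c)$, so its gradient flow conserves $\gamma_j^2-|W_j|^2$. Starting from $\mathcal O$, we thus have $\gamma_j^2\ge1/2$ at all times. Consequently
$$G\succeq J_WJ_W^\top\succeq\varsigma^2I,\qquad \varsigma^2=\lambda\,\sigma_{\min}(X)^2/(8n).$$
Since $d|F|/dt=-|\nabla\ell|^2/|F|$, it follows that
$$\int_0^\infty|\dot\theta|\,dt\le\frac{|F(\theta_0)|}{\varsigma},\qquad \int_0^\infty|F|\,dt\le\frac{|F(\theta_0)|}{\varsigma^2}.\tag{12}$$
So the flow converges to a point $\theta_*$ of $\mathcal Z=\{X(\gamma\odot w_r)=z_0y\text{ for all } r\}$.

On $\mathcal Z$, the vector $\gamma$ has at least $n$ nonzero entries. Hence $J$ is surjective, $\mathcal Z$ is a manifold, and $Pb$ is a smooth vector field on it. The limit map $\theta_0\mapsto\theta_*$ is then $C^1$ on the basin of $\mathcal Z$, with derivative $P$ on $\mathcal Z$ (Falconer, 1983; Li et al., 2022). It is invariant under the flow, so it is a submersion on the whole basin. In particular, preimages of null subsets of $\mathcal Z$ are null.

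*The sharpness.* Assumption 1 holds because $\nabla_\gamma(v^\top h_\gamma(x_i))=v\odot x_i$. On $\mathcal Z$,
$$\Psi=\frac{\sigma'(z_0)^2}{B}\sum_js_j^2\big(\gamma_j^2\operatorname{Tr}\Gamma+W_j^\top\Gamma W_j\big).$$
The same formula with $A$ in place of $\Gamma/B$ gives $\operatorname{Tr}H$. Both are coercive, and $D^2z$ is constant. Thus (11) holds on all of $\mathcal Z$.

Replacing every $w_r$ by $\bar w$ preserves $\mathcal Z$, and strictly lowers both $\Psi$ and $\operatorname{Tr}H$ unless $V=0$. On the manifold $\mathcal Z_0=\mathcal Z\cap\{V=0\}$, each has the form
$$\sum_js_j^2(k_1\gamma_j^2+k_2\bar w_j^2),\qquad k_1,k_2>0 .$$
For a given $\beta=\gamma\odot\bar w$, the least value of this sum is $2\sqrt{k_1k_2}\sum_js_j^2|\beta_j|$. So the minimizers of either function correspond exactly to the solutions of (3).

*The equilibria.* By Theorem 2, $\mathcal Z_0$ is invariant under (2), and $\rho=0$ on it. There (2) is the Riemannian gradient flow of $\Psi/4$. Thus $\mathcal K$ is the set of critical points of $\Psi$ on $\mathcal Z_0$.

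At such a point, with multiplier $\nu$, the Lagrangian is a constant plus the sum of the quadratic forms
$$s_j^2(k_1\gamma_j^2+k_2\bar w_j^2)-2\gamma_j\bar w_jX_j^\top\nu ,$$
and each $(\gamma_j,\bar w_j)$ lies in the kernel of its form. If this pair is nonzero, then $|X_j^\top\nu|=\sqrt{k_1k_2}\,s_j^2$ and $k_1\gamma_j^2=k_2\bar w_j^2$, and the form is positive semidefinite.

By properties 2 and 3, exactly $n$ pairs are nonzero. Their indices determine $\beta$, and hence the point up to signs. So $\mathcal K$ is finite. The solution set of (3) is convex, and is therefore a single point.

If all the forms are positive semidefinite, the point minimizes the Lagrangian and is a global minimizer of $\Psi$. Otherwise some form with $\gamma_j=\bar w_j=0$ has a negative direction. That direction is tangent to $\mathcal Z_0$, so the linearization of (2) has a positive eigenvalue. By the center-stable manifold theorem (Shub, 1987), the points of $\mathcal Z$ attracted to such an equilibrium form a null set.

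By (11) and the finiteness of $\mathcal K$, every solution converges to a point of $\mathcal K$. For almost every $\theta_0\in\mathcal O$, the solution from $\theta_*$ thus converges to a global minimizer.

*The iterates.* Choose $s<s'$ above $\min_{\mathcal K}U$ and below every other value of $U$ on $\mathcal K$. The solution enters $\{U<s\}$ in finite time. By Proposition 1 and its proof, with probability tending to one a successful run does so too, at a level tending to infinity. Lemma 4(b,c), with a large enough ball, shows that all its limit points are global minimizers of $\Psi$. This proves (a).

### D.2 Test error of dropout

All events below have probability tending to one. The matrix with rows $y_ix_i^\top$ is $\mathbf 1\mu^\top+\Xi$, with $\Xi$ standard Gaussian. Let $\mathcal S$ be the support of $\mu$. Since $n/\log d\to\infty$, we have $s_j^2\in[1/2,2]$ off $\mathcal S$ and $s_j^2\le2(1+|\mu|^2)$ on $\mathcal S$.

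We use two facts about a standard Gaussian $k\times d'$ matrix $\Xi'$. Each holds with probability at least $1-Ce^{-ck}$, with absolute constants.

- If $d'\ge2k$, every $\varrho\in\mathbb R^k$ equals $\Xi'v$ for some $v$ with $|v|_1\le C|\varrho|/\sqrt{\log(ed'/k)}$ (Foucart and Rauhut, 2013, Chapter 11).
- For all $v$, we have $|\Xi'v|/\sqrt k\ge|v|/4-9\sqrt{(\log d')/k}\,|v|_1$ (Raskutti et al., 2010).

Put $\beta^\circ=\mu/|\mu|^2$, $\varrho=-\Xi\beta^\circ$ and $\Delta=\hat\beta/z_0-\beta^\circ$. Then $|\varrho|\le2\sqrt n/|\mu|$, and the constraint in (3) reads
$$(\mu^\top\Delta)\mathbf 1+\Xi\Delta=\varrho .\tag{13}$$
By the first fact and $n\le\sqrt d$, there is $v$ supported off $\mathcal S$ with $\Xi v=\varrho$ and $|v|_1\le C|\varrho|/\sqrt{\log d}$. The vector $z_0(\beta^\circ+v)$ is feasible in (3). Optimality of $\hat\beta$ gives
$$\tfrac12|\Delta_{\mathcal S^c}|_1\le2(1+|\mu|^2)|\Delta_{\mathcal S}|_1+2|v|_1 ,$$
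and hence
$$\sqrt{(\log d)/n}\,|\Delta|_1\le o(1)|\Delta|+C/|\mu| .\tag{14}$$

Project (13) onto $\mathbf 1^\perp$, and apply the second fact with $k=n-1$. Together with (14), this gives $|\Delta|\le C/|\mu|$.

Next, average the rows of (13). The column means of $\Xi$ are at most $2\sqrt{(\log d)/n}$ in absolute value, so (14) gives $|\mu^\top\Delta|\le C/|\mu|$.

For $|\mu|\ge C_0$ we conclude that $\hat\beta^\top\mu/|\hat\beta|\ge c|\mu|$. The Gaussian tail bound gives a test error of at most $e^{-c_0|\mu|^2}$.

### D.3 Test error of gradient flow

Constants may now depend on $m,p,\sigma$ and $\mu$. For $n=o(d)$, with probability tending to one, the singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$. Then $|F(\theta_0)|\lesssim1$ on $\mathcal O$, and $\varsigma^2\gtrsim d/n$. By (12), $|\gamma_j|\le2$ along the flow and $\int|F|\,dt\lesssim n/d$.

We take $n\to\infty$, so that $s_j\lesssim1$ on $\mathcal S$ with probability tending to one. (For bounded $n$, the same bounds hold with constants that are bounded in probability.) Since $|\dot W_j|\lesssim|\gamma_j|s_j|F|$, the limit vectors $\beta_r=\gamma\odot w_r$ satisfy $|\beta_r^\top\mu|\lesssim n/d$.

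The limit network $f(x)=\sum_r\sigma(\beta_r^\top x)$ is odd. With $g\sim N(0,I_d)$, its test error is at least
$$\mathbb P\big(f(\mu+g)<0\big)\ge\mathbb P\big(f(g)<-Cn/d\big)\ge\tfrac12-\mathbb P\big(|f(g)|\le Cn/d\big).$$
Let $e=X^\top y/|X^\top y|$. Since $X\beta_r=z_0y$, we have $\beta_r^\top e=z_0n/|X^\top y|\gtrsim\sqrt{n/d}$ for every $r$. Thus $f$ increases along $e$ at a rate at least $c\sqrt{n/d}$. Conditioning on the component of $g$ orthogonal to $e$ bounds the last probability by $O(\sqrt{n/d})$. This completes the proof of (b). ∎
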